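# Sharp Capture Probabilities for Symmetric Random Walks on a Cycle Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hunter vs. Rabbit game on a cycle with $N$ vertices, let the rabbit start at a uniform vertex and perform a symmetric random walk. Let $M_N$ be the largest probability with which a hunter of speed at most one catches it within $N$ steps. We give an explicit Fourier sum $\Gamma_N$ such that $1/M_N=\Gamma_N+O(\log(2+\Gamma_N))$, uniformly over all symmetric step distributions. No aperiodicity or tail condition is needed. For a fixed strongly aperiodic symmetric walk the error is $O(1)$, and the hunter who runs at full speed satisfies the same estimate. Under the assumptions of Ikeda, Fukai and Mizoguchi, we find the exact asymptotics of $M_N$ in each of their three regimes. Finally, the supremum of $1/M_N$ over symmetric step distributions is $(\log N+\log\log N)/(2\pi)+O(1)$. A periodic walk achieves this, and against that walk full speed is not optimal.

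## 1 Introduction

A hunter and a rabbit move on a graph without seeing each other. In each round the hunter crosses at most one edge, while the rabbit may jump anywhere. The rabbit is caught when both occupy the same vertex. The game is a model of message delivery in mobile networks, and it is a discrete relative of the Princess and Monster game of Isaacs [7].

On the cycle with $N$ vertices, Adler, Räcke, Sivadasan, Sohler and Vöcking [1] showed that optimal play gives a capture probability of order $1/\log N$ in $N$ rounds. Babichenko, Peres, Peretz, Sousi and Winkler [3] obtained this order with a discrete Cauchy walk and related the game to Kakeya sets.

Ikeda, Fukai and Mizoguchi [6] studied rabbits that follow a symmetric, strongly aperiodic walk with characteristic function $1-c_*|\theta|^\beta+O(|\theta|^{\beta+\varepsilon_0})$. Their main theorem says that, for every hunter, the probability $P$ of capture by time $N$ satisfies

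$$P\ge c_1\quad(\beta<1),\qquad \frac1{\frac{\log N}{c_*\pi}+c_2}\le P\le\frac{c_3}{\log N}\quad(\beta=1),\qquad P\ge \frac{c_4}{N^{(\beta-1)/\beta}}\quad(\beta>1).$$

A resting hunter attains the order of each lower bound. The performance of the best hunter was not determined, and they proposed showing that it is best to advance one vertex in every round.

Other related work also concerns the worst hunter. The Pascal principle of Moreau, Oshanin, Bénichou and Coppey [8] says that adding a deterministic path cannot decrease the expected range of a lazy symmetric walk. Chen and Sun [5] and Sousi and Winkler [9] proved further results of this kind.

In this paper we treat the best hunter. We assume throughout that the rabbit follows a symmetric random walk from a uniform starting point.

1. We remove the other two assumptions of [6]. We determine the optimal capture probability up to absolute constants in all cases, and asymptotically whenever it tends to zero (Theorem 1).
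2. Under the assumptions of [6], we find its exact asymptotics for every $\beta\in(0,2]$ (Theorem 2).
3. We find a best symmetric walk, up to a bounded error in the reciprocal of the capture probability (Theorem 3).

The upper bound in [6] compares transition probabilities pointwise and rests on a local limit theorem. We instead bound a quadratic form one frequency at a time (Lemma 1), which requires no regularity of the walk.

## 2 Statements of Results

Let $X_1,X_2,\dots$ be independent, identically distributed integer random variables. Put

$$S_t=X_1+\dots+X_t,\qquad \phi(\theta)=Ee^{i\theta X_1},\qquad \psi=1-\phi .$$

The rabbit's position is $R_t=R_0+S_t \bmod N$, where $R_0$ is uniform and independent of the walk.

A *path* is an integer sequence $y=(y_1,y_2,\dots)$ with $|y_{t+1}-y_t|\le1$. The *runner* is the path $y^+_t=t$. Define

$$\tau_y=\min\{t\ge1:R_t\equiv y_t \bmod N\},\qquad P_N(y)=P\{\tau_y\le N\},$$

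$$M_N=\max_yP_N(y),\qquad m_N=\min_yP_N(y).$$

The capture probability of any randomized hunter lies between $m_N$ and $M_N$.

**Definition 1.** The conditions of [6] are the following.

- (A1) The walk is strongly aperiodic. Equivalently, $|\phi(\theta)|<1$ for $0<|\theta|\le\pi$ [10, §7].
- (A2) $X_1$ and $-X_1$ have the same distribution.
- (A3) $\psi(\theta)=c_*|\theta|^\beta+O(|\theta|^{\beta+\varepsilon_0})$ for some $\beta\in(0,2]$, $c_*>0$ and $\varepsilon_0>0$.

Let $\Theta_N=\{2\pi j/N: j\in\mathbb Z,\ -N/2<j\le N/2\}$ and $\Theta_N^*=\Theta_N\setminus\{0\}$. Under (A2) the function $\phi$ is real, and we put

$$\Gamma_N=\frac1N\sum_{\theta\in\Theta_N^*}\frac{\psi(\theta)}{\psi(\theta)^2+\theta^2},\qquad G_N=\frac1N\sum_{\theta\in\Theta_N}\frac1{\psi(\theta)+1/N},\qquad \delta=\min\{1,\,1+\min_\theta\phi(\theta)\}.$$

**Theorem 1.** There is an absolute constant $C$ such that the following hold for every $N\ge2$ and every distribution satisfying (A2).

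(I) $\displaystyle \Gamma_N-C\le\frac1{M_N}\le\Gamma_N+\frac1{2\pi}\log(1+\Gamma_N)+C.$

(II) If $\delta>0$, then $\displaystyle \frac1{M_N}\le\frac1{P_N(y^+)}\le\Gamma_N+\frac1{2\pi}\log\frac1\delta+C.$

(III) $G_N/C\le 1/m_N\le CG_N$.

**Remark 1.** The distribution may depend on $N$. Since $M_N\le1$, part (I) gives $M_N\asymp1/(1+\Gamma_N)$, and $M_N\sim1/\Gamma_N$ whenever $M_N\to0$.

Condition (A1) implies $\delta>0$. Hence $1/P_N(y^+)=1/M_N+O(1)$ for each fixed walk satisfying (A1) and (A2).

Part (III) is a routine extension of the argument in [6]. It recovers the orders of the three lower bounds there, though not their leading constant for $\beta=1$.

For the next theorem define

$$\gamma=\lim_{T\to\infty}\frac1T\max_y E\,\#\{S_t-y_t:1\le t\le T\}.$$

The limit exists because the maximum is subadditive in $T$.

**Theorem 2.** Fix a distribution satisfying (A1)–(A3), and let $N\to\infty$.

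(I) If $\beta\in(0,1)$, then $M_N\to1-e^{-\gamma}>0$.

(II) If $\beta=1$, then each of $1/M_N$, $1/P_N(y^+)$, $N^{-1}\inf_yE\tau_y$ and $N^{-1}E\tau_{y^+}$ equals

$$\frac{c_*}{\pi(1+c_*^2)}\log N+O(1).$$

(III) If $\beta\in(1,2]$, then $M_N\to\gamma>0$.

The constant $\gamma$ is attained by the runner when $\phi\ge0$, which holds for example if $P\{X_1=0\}\ge1/2$. Put $g_N=\min_{\theta\in\Theta_N^*}(1-\phi(\theta)^2)$.

**Proposition 1.** Assume (A2) and $\phi\ge0$.

(I) $\gamma=P\{S_t\ne t\text{ for all }t\ge1\}$.

(II) If $g_N>0$, then $E\tau_y\ge E\tau_{y^+}-\frac12-2/g_N$ for every path $y$.

We now optimize over the rabbit. Since $\psi/(\psi^2+\theta^2)\le1/(2|\theta|)$, we always have

$$\Gamma_N\le\frac{1+\log N}{2\pi}.\tag{1}$$

Let $\sigma$ be the time at which a simple random walk first reaches $1$, so that $Es^\sigma=s/(1+\sqrt{1-s^2})$. The position of a second, independent simple random walk at time $\sigma$ has characteristic function

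$$\phi_0(\theta)=\frac{\cos\theta}{1+|\sin\theta|}.$$

This is the construction of the Cauchy rabbit in [3], with diagonal planar steps in place of nearest-neighbour steps. All its jumps are odd, so (A1) fails.

**Theorem 3.** There is an absolute constant $C$ such that, for $N\ge3$, every distribution satisfying (A2) has

$$\frac1{M_N}\le\frac{\log N+\log\log N}{2\pi}+C.$$

For $\phi=\phi_0$ we have

$$\frac1{M_N}\ge\frac{\log N+\log\log N}{2\pi}-C,\qquad \frac1{P_N(y^+)}\ge\frac{\log N}{\pi}-C.$$

**Remark 2.** By (1) and Theorem 3, the coefficient $1/(2\pi)$ in Theorem 1(I) cannot be lowered. By Theorem 1(II), no fixed symmetric walk satisfying (A1) gains the $\log\log N$ term. For $\phi_0$ we have $\limsup P_N(y^+)/M_N\le1/2$, so symmetry alone does not make the runner asymptotically optimal.

## 3 Examples

**Example 1.** Let $P\{X_1=0\}=1/2$ and $P\{X_1=k\}=1/(2(|k|+1)(|k|+2))$ for $k\ne0$. This is the rabbit of [1] as presented in [6], with $\beta=1$ and $c_*=\pi/2$. Theorem 2 gives

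$$M_N\sim\frac{2+\pi^2/2}{\log N}.$$

The constant $c_3$ obtained in [6] is at least four times as large.

**Example 2.** Let $X_1$ take the values $-1,0,1$ with probabilities $1/4,1/2,1/4$. The sequence $S_t-t$ is nonincreasing, so $\gamma=P\{X_1\neq1\}$. Hence $M_N\to3/4$, while $m_N\asymp N^{-1/2}$.

**Example 3.** Let $X_1$ be symmetric with $P\{X_1=k\}\sim1/(k^2\log|k|)$. Then $\psi(\theta)\sim\pi|\theta|/\log(1/|\theta|)$, so (A3) fails. Theorem 1 gives $M_N\sim1/\log\log N$ and $m_N\asymp(\log N)^{-2}$.

## 4 Upper bounds and Lower bounds

From now on (A2) is assumed. Constants are absolute unless we say otherwise.

In this section we also allow $N=\infty$, in which case congruence means equality. Write $\langle f\rangle$ for the average of $f$ over $\Theta_N$, or over $[-\pi,\pi]$ if $N=\infty$. Then

$$p_k(x):=P\{S_k\equiv x\}=\langle\phi(\theta)^k\cos\theta x\rangle.$$

For a path $y$ put

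$$a_t=P\{S_t-y_t\not\equiv S_s-y_s\text{ for all }1\le s<t\},\qquad A=A_{N,T}(y)=\sum_{t=1}^Ta_t.$$

Thus $A\ge1$ is the expected number of residues visited by $S_t-y_t$ up to time $T$. For finite $N$, uniformity of $R_0$ gives $P\{\tau_y=t\}=a_t/N$. Therefore

$$P\{\tau_y\le T\}=\frac{A_{N,T}(y)}N\le\frac{A_{\infty,T}(y)}N.\tag{2}$$

Splitting the event $\{R_t\equiv y_t\}$ according to the value of $\tau_y$, as in [6, 8], gives

$$\sum_{s=1}^ta_s\,p_{t-s}(y_t-y_s)=1\qquad(t\ge1).\tag{3}$$

Letting $N\to\infty$ with $t$ fixed shows that (3) also holds for $N=\infty$.

For $|\zeta|<1$ let $w(\zeta)=|1-\zeta|^2/(1-|\zeta|^2)$. Our upper bounds on capture probabilities by an arbitrary hunter come from the following inequality.

**Lemma 1.** Let $b_1,\dots,b_m$ be real, let $\zeta_2,\dots,\zeta_m$ be complex with $|\zeta_j|\le1$, and put

$$Q=\sum_jb_j^2+2\sum_{i<j}b_ib_j\operatorname{Re}(\zeta_{i+1}\cdots\zeta_j).$$

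Then $Q\ge0$. If all $|\zeta_j|<1$, then

$$Q\ge\frac{(b_1+\dots+b_m)^2}{1+\sum_{j=2}^mw(\zeta_j)}.$$

*Proof.* Let $h_1=b_1$ and $h_j=\zeta_jh_{j-1}+b_j$. Then $Q=\sum_j(2b_j\operatorname{Re}h_j-b_j^2)$. The $j$th term equals $|h_j|^2-|h_j-b_j|^2$, so

$$Q=|h_m|^2+\sum_{j<m}(1-|\zeta_{j+1}|^2)|h_j|^2\ge0.$$

The recursion also gives

$$\sum_jb_j=h_m+\sum_{j<m}(1-\zeta_{j+1})h_j.$$

Apply the Cauchy–Schwarz inequality to the last expression. ∎

For $z\in(-1,1)$ let

$$K(z,\theta)=\frac1{w(ze^{i\theta})}=\frac{1-z^2}{1-2z\cos\theta+z^2}$$

be the Poisson kernel. It satisfies

$$\operatorname{Re}\frac1{1-ze^{i\theta}}=\frac{1+K}2,\qquad K\le\frac{1+|z|}{1-|z|},\qquad K\le\frac1{|\sin\theta|}.\tag{4}$$

The last bound follows from $(1-z^2)|\sin\theta|+2z\cos\theta\le1+z^2$, which is again Cauchy–Schwarz.

For $z\in[-1,1]$ put

$$Q(z,\theta)=\sum_{s,t=1}^Ta_sa_t\,z^{|t-s|}\cos\theta(y_t-y_s).$$

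**Proposition 2.** For every path and every $\lambda\in(0,1]$,

$$2A\ge\frac{A^2}T+\big\langle Q(\lambda\phi(\theta),\theta)\big\rangle.\tag{5}$$

Moreover $Q(z,\theta)\ge0$ for all $z\in[-1,1]$, and

$$Q(z,\theta)\ge\frac{A^2K(z,\theta)}{K(z,\theta)+T-1}\qquad(0\le z<1).\tag{6}$$

*Proof.* We pass from (3) to an energy, as is customary in capacity estimates (see [4]). Multiplying (3) by $a_t$ and summing over $t\le T$ gives

$$2A=\sum_ta_t^2+\sum_{s,t}a_sa_t\,p_{|t-s|}(y_t-y_s).$$

All terms are nonnegative, so inserting the factor $\lambda^{|t-s|}$ cannot increase the right side. Since $\sum a_t^2\ge A^2/T$, this proves (5).

Next apply Lemma 1 with $b_t=a_t$ and $\zeta_t=ze^{i\theta(y_t-y_{t-1})}$. This gives $Q\ge0$. Each $\zeta_t$ is $z$ or $ze^{\pm i\theta}$. For $0\le z<1$ we have $w(z)\le w(ze^{\pm i\theta})=1/K(z,\theta)$, and (6) follows. ∎

For lower bounds we use a runner who pauses at random. Let $Y$ be a path with independent steps, equal to $0$ with probability $\varepsilon$ and to $1$ otherwise. For finite $N$ put

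$$\chi(\theta)=\varepsilon+(1-\varepsilon)e^{i\theta},\qquad U_\varepsilon=\Big\langle\operatorname{Re}\frac1{1-(1-1/N)\phi\chi}\Big\rangle.$$

**Proposition 3.** For $2\le N<\infty$ and $\varepsilon\in[0,1]$, we have $1/U_\varepsilon\le EP_N(Y)\le e/U_\varepsilon$.

*Proof.* Let $\lambda=1-1/N$, $Z=Y-S$ and $u_k=P\{Z_k\equiv0\}$. Then $U_\varepsilon=\sum_{k\ge0}\lambda^ku_k$.

Let $\bar a_t$ be the mean of $a_t$ over $Y$. Reversing the increments of $Z$ gives $\bar a_t=P\{Z_k\not\equiv0\text{ for }1\le k<t\}$, which is nonincreasing in $t$. Averaging (3) gives $\sum_{s\le t}\bar a_su_{t-s}=1$. Taking generating functions,

$$\frac1{U_\varepsilon}=\frac1N\sum_{t\ge1}\lambda^{t-1}\bar a_t.$$

The right side is the mean of $\bar a_t$ under a geometric distribution. Because $\lambda^k\ge1-k/N$, that distribution stochastically dominates the uniform distribution on $\{1,\dots,N\}$. So the right side is at most $N^{-1}\sum_{t\le N}\bar a_t=EP_N(Y)$. It is at least $e^{-1}EP_N(Y)$ because $\lambda^{N-1}\ge e^{-1}$. ∎

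## 5 Fourier transform

In this section $N$ is finite. We compare the preceding bounds with $\Gamma_N$, and then treat the expected capture time.

**Lemma 2.** Let $0<|\theta|\le\pi$, $\phi(\theta)\ge0$, $\varepsilon\in[0,1/2]$ and $\lambda\in(0,1]$. Then

$$\left|\operatorname{Re}\frac1{1-\lambda\phi\chi}-\frac{\psi}{\psi^2+(1-\varepsilon)^2\theta^2}\right|\le C\Big(1+\frac{1-\lambda}{\theta^2}\Big).$$

*Proof.* Put $r=\psi+|\theta|$, $z=\lambda\phi$, $D=1-z\chi$ and $D_0=\psi-i(1-\varepsilon)\theta$. Then $|D_0|\ge r/3$.

We have $D=(1-z)+z(1-\chi)$, where $\operatorname{Re}(1-\chi)\ge0$ and $|1-\chi|\ge|\theta|/\pi$. Hence

$$|D|\ge\max\{1-z,\ z|\theta|/\pi\}\ge\max\{\psi,\ |\theta|/(2\pi)\}\ge r/8.$$

Finally $1-\phi\chi=\psi+(1-\psi)(1-\chi)=D_0+O(r^2)$, so $|D-D_0|\le Cr^2+1-\lambda$. Dividing by $|DD_0|$ bounds $|1/D-1/D_0|$, and we take real parts. ∎

Let $\Theta_N^+=\{\theta\in\Theta_N^*:0\le\phi(\theta)<1\}$, and write $K_\theta=K(\phi(\theta),\theta)$. Outside $\Theta_N^+$ we have $\psi=0$ or $\psi>1$, so the summand of $\Gamma_N$ is at most $1$ there. Lemma 2 with $\varepsilon=0$ and $\lambda=1$, together with (4), now gives

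$$\frac1{2N}\sum_{\theta\in\Theta_N^+}K_\theta=\Gamma_N+O(1).\tag{7}$$

**Proposition 4.** If $\varepsilon\in[0,1/2]$ and $\eta=\max\{\varepsilon,\delta\}>0$, then

$$U_\varepsilon\le(1+6\varepsilon)\Gamma_N+\frac1{2\pi}\log\frac1\eta+C.$$

*Proof.* Put $z=(1-1/N)\phi(\theta)$ and $f(\theta)=\operatorname{Re}\,(1-z\chi)^{-1}$. The frequency $\theta=0$ contributes $1$ to $U_\varepsilon=\langle f\rangle$.

We have $(1-\varepsilon)^{-2}\le1+6\varepsilon$ and $\sum_{\theta\in\Theta_N^*}(N\theta)^{-2}\le C$. By Lemma 2, the nonzero frequencies with $\phi\ge0$ contribute at most $(1+6\varepsilon)\Gamma_N+C$.

Suppose now that $\phi(\theta)<0$, so that $|z|\le\min\{1-1/N,\,1-\delta\}$. If $|\theta|\le2\pi/3$, then $\operatorname{Re}\chi\ge-1/2$, and so $f\le2$.

Otherwise let $\xi=\pi-|\theta|<\pi/3$ and write $\chi=\rho e^{i\alpha}$. Then

$$\rho^2=(1-\varepsilon)^2+\varepsilon\big(\varepsilon-2(1-\varepsilon)\cos\xi\big)\le(1-\varepsilon)^2.$$

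It follows that $f\le(1-|z|\rho)^{-1}\le\min\{N,1/\eta\}$. For $\xi>0$ it also follows that $|\sin\alpha|=(1-\varepsilon)\rho^{-1}\sin\xi\ge\sin\xi$, and (4) gives

$$f\le\frac12+\frac1{2\sin\xi}\le1+\frac1{2\xi}.$$

Thus $f\le1+F(\xi)$, where $F(\xi)=\min\{N,1/\eta,1/(2\xi)\}$ is nonincreasing. For each sign of $\theta$, the values of $\xi$ are at least $2\pi/N$ apart. These frequencies therefore contribute at most

$$1+2\Big(\frac{F(0)}N+\frac1{2\pi}\int_0^{\pi/3}F(\xi)\,d\xi\Big)\le\frac1{2\pi}\log\frac1\eta+C.\qquad∎$$

**Proposition 5.** If $g_N>0$, then for every path $y$,

$$E\tau_y\ge\frac N2+\frac12\sum_{\theta\in\Theta_N^+}K_\theta-\frac2{g_N},\qquad E\tau_{y^+}=\frac{N+1}2+\frac12\sum_{\theta\in\Theta_N^*}K_\theta.$$

The second formula is an instance of the classical eigentime identity (see [2]).

*Proof.* Put $y_0=y_1-1$, $\nu_t(x)=P\{\tau_y>t,\,R_t=x\}$, $F_t=P\{\tau_y>t\}$ and $q_t=P\{\tau_y=t\}$. For $\theta\in\Theta_N^*$ let

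$$h_t(\theta)=-\sum_x\nu_t(x)e^{i\theta(y_t-x)}.$$

Define $L_t\ge0$ by

$$L_t^2=N\sum_x\nu_t(x)^2=F_t^2+\sum_{\theta\in\Theta_N^*}|h_t|^2.$$

Since $g_N>0$, the rabbit's distribution converges to the uniform one from every starting point. Hence $F_t$ decays geometrically, and so do $|h_t|\le F_t$ and $L_t\le\sqrt N F_t$.

We obtain $\nu_{t+1}$ from $\nu_t$ by one step of the walk, followed by deleting the mass $q_{t+1}$ at $y_{t+1}$. With $\zeta_{t+1}=\phi(\theta)e^{i\theta(y_{t+1}-y_t)}$, this gives

$$h_0=0,\qquad h_{t+1}=\zeta_{t+1}h_t+q_{t+1},$$

$$L_t^2-L_{t+1}^2=Nq_{t+1}^2+\sum_{\theta\in\Theta_N^*}(1-\phi^2)|h_t|^2.$$

Sums over $t$ below run over those $t\ge0$ with $L_t>0$. For other $t$ we have $h_t=q_{t+1}=0$. Using $L_0=1$ and $(L_t^2-L_{t+1}^2)/L_t\le2(L_t-L_{t+1})$, we get

$$N\sum_t\frac{q_{t+1}^2}{L_t}+\sum_{\theta\in\Theta_N^*}(1-\phi^2)\sum_t\frac{|h_t|^2}{L_t}\le2.\tag{8}$$

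Put $\Lambda=\sum_tL_t$. Summing the recursion gives

$$1=\sum_tq_{t+1}=\sum_t(1-\zeta_{t+1})h_t.\tag{9}$$

For $\theta\in\Theta_N^+$ we have $|1-\zeta_{t+1}|\le|1-\phi e^{i\theta}|$. Cauchy–Schwarz applied to (9) then yields

$$\sum_t\frac{q_{t+1}^2}{L_t}\ge\frac1\Lambda,\qquad(1-\phi^2)\sum_t\frac{|h_t|^2}{L_t}\ge\frac{K_\theta}\Lambda.$$

So (8) implies $2\Lambda\ge N+\sum_{\Theta_N^+}K_\theta$. It also implies

$$\Lambda-E\tau_y=\sum_t(L_t-F_t)\le\sum_t\frac{L_t^2-F_t^2}{L_t}\le\frac2{g_N}.$$

This proves the inequality.

For the runner, (9) gives $\sum_th_t=1/(1-\phi e^{i\theta})$. For $t\ge1$ we have $\nu_t(y_t)=0$, so Fourier inversion gives $F_t=\sum_{\Theta_N^*}h_t$. Sum over $t$, add $F_0=1$, and use (4). ∎

## 6 Proofs of the Theorems

### Proof of Theorem 1

Apply Proposition 2 with $T=N$ and $\lambda=1$. Since $Q\ge0$, we may discard the frequencies outside $\Theta_N^+$. For every path,

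$$\frac1{P_N(y)}=\frac NA\ge\frac12\sum_{\theta\in\Theta_N^+}\frac{K_\theta}{K_\theta+N}\ge\frac1{2N}\sum_{\theta\in\Theta_N^+}K_\theta-\frac1{2N^2}\sum_{\theta\in\Theta_N^+}K_\theta^2.$$

On $\Theta_N^+$ we have $K_\theta\le\pi/|\theta|$. Indeed, this follows from (4) if $|\theta|\le\pi/2$, and otherwise $K_\theta\le1$. So the last term is bounded, and (7) gives the lower bound in (I).

Proposition 3 gives $1/M_N\le U_\varepsilon$. Proposition 4 with $\varepsilon=1/(2+\Gamma_N)$ then proves the upper bound in (I). The choice $\varepsilon=0$, for which $Y$ is the runner, proves (II).

For (III), let $\lambda=1-1/N$. Since $1-\lambda\phi=\lambda\psi+1/N$, we have $G_N\le U_1\le2G_N$. Proposition 3 with $\varepsilon=1$ gives $m_N\le e/U_1$. In the other direction, $p_k(x)\le\langle|\phi|^k\rangle\le p_{2\lfloor k/2\rfloor}(0)$. Summing (3) over $t\le N$ yields

$$N\le2A\sum_{k<N}p_k(0)\le2eAU_1,$$

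so $m_N\ge1/(2eU_1)$. ∎

### Proof of Theorem 2

Here constants may depend on the distribution. Conditions (A1) and (A3) give $\delta>0$ and

$$1-|\phi(\theta)|\ge c|\theta|^\beta\qquad(|\theta|\le\pi).\tag{10}$$

Let $\beta=1$. Since $u\mapsto u/(1+u^2)$ is Lipschitz,

$$\frac\psi{\psi^2+\theta^2}=\frac{c_*}{(1+c_*^2)|\theta|}+O(|\theta|^{\varepsilon_0-1}).$$

Therefore

$$\Gamma_N=\frac{c_*}{\pi(1+c_*^2)}\log N+O(1).$$

Theorem 1 gives the two statements about probabilities in (II).

By (10) we have $g_N\ge c/N$, and by (4) we have $K_\theta\le2/\delta$ wherever $\phi<0$. Proposition 5 and (7) now give $\inf_yE\tau_y\ge N\Gamma_N-O(N)$ and $E\tau_{y^+}=N\Gamma_N+O(N)$. This proves (II).

The limits in (I) and (III) are established in Appendix (B). The summand of $\Gamma_N$ is $O(|\theta|^{-\beta})$ if $\beta<1$ and $O(|\theta|^{\beta-2})$ if $\beta>1$. In both cases $\Gamma_N$ is bounded, so the limits are positive by Theorem 1. ∎

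### Proof of Theorem 3

The first inequality follows from (1) and Theorem 1(I).

Now let $\phi=\phi_0$ and fix a path $y$. We work on $\mathbb Z$ with horizon $N$, so that $A=A_{\infty,N}(y)$. By (2), $1/P_N(y)\ge N/A$. Writing $Q_\theta=Q(\phi_0(\theta),\theta)$, we obtain from (5) that

$$2\pi A\ge\int_0^{\pi/2}(Q_\theta+Q_{\pi-\theta})\,d\theta.\tag{11}$$

Let $k$ be the number of *pauses*, that is, of indices $t<N$ with $y_{t+1}=y_t$. Put $\varepsilon=k/N$ and $\kappa=(k+1)/N\le1$.

For $0<\theta<\pi/2$ and $z=\phi_0(\theta)$, direct calculation gives

$$w(ze^{\pm i\theta})=\sin\theta,\qquad w(z)=\tan\frac\theta2,\qquad 0<z\le e^{-\theta}.$$

The last bound holds because $(\log\phi_0)'=-1/\cos\theta$. We estimate the integrand of (11) in two ways.

*First estimate: pauses cost speed.* For $\theta\le1$ we have $\tan(\theta/2)\le2\theta/3$. Lemma 1 gives

$$Q_\theta\ge\frac{A^2}{1+N(1-\varepsilon/3)\theta}.\tag{12}$$

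*Second estimate: only pauses change parity.* Split $\{1,\dots,N\}$ into classes $E_0$ and $E_1$ according to the parity of $t-y_t$. The times $t$ and $t+1$ lie in different classes exactly when $t$ is a pause. Since $\phi_0(\pi-\theta)=-\phi_0(\theta)$, the terms joining different classes cancel, and

$$Q_\theta+Q_{\pi-\theta}=2(Q_\theta^0+Q_\theta^1),$$

where $Q^i_\theta$ is the sum defining $Q_\theta$ restricted to $s,t\in E_i$.

Apply Lemma 1 to each nonempty class. To consecutive elements $s<t$ of a class we attach $\zeta=z^{t-s}e^{i\theta(y_t-y_s)}$.

If $t=s+1$, the hunter has moved, and $w(\zeta)=\sin\theta\le\theta$.

If $t>s+1$, then $s$ is a pause, so there are at most $k$ such pairs in total. Write $\zeta=e^{-x+i\alpha}$ with $|\alpha|\le(t-s)\theta\le x$. Then

$$|1-\zeta|\le1-e^{-x}+xe^{-x}\le2(1-e^{-x}),$$

and hence $w(\zeta)\le4$.

The denominators supplied by Lemma 1 thus have sum at most $2+N\theta+4k\le N(\theta+4\kappa)$. Using $A_0^2/D_0+A_1^2/D_1\ge(A_0+A_1)^2/(D_0+D_1)$, we get

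$$Q_\theta+Q_{\pi-\theta}\ge\frac{2A^2}{N(\theta+4\kappa)}.\tag{13}$$

*Combining the estimates.* In (11), use (12) and $Q_{\pi-\theta}\ge0$ on $(0,\kappa)$, and use (13) on $(\kappa,\pi/2)$. This gives

$$\begin{aligned}\frac{2\pi N}A&\ge\int_0^\kappa\frac{d\theta}{1/N+(1-\varepsilon/3)\theta}+2\int_\kappa^{\pi/2}\frac{d\theta}{\theta+4\kappa}\\&\ge\Big(1+\frac\varepsilon3\Big)\log\Big(1+\frac{2N\kappa}3\Big)+2\log\frac\pi{10\kappa}\\&\ge\log N+\log\frac1\kappa+\frac\varepsilon3\log(N\kappa)-4.\end{aligned}\tag{14}$$

For the runner $\kappa=1/N$, and (14) gives the stated bound on $1/P_N(y^+)$.

For a general path, suppose first that $\kappa\le1/\log N$. Since $N\kappa\ge1$, the right side of (14) is at least $\log N+\log\log N-4$.

Otherwise $N\kappa>N/\log N\ge\sqrt N$. Then $k\ge1$, so $\varepsilon\ge\kappa/2$. Using $x\ge\log x$, we find

$$\log\frac1\kappa+\frac\varepsilon3\log(N\kappa)\ge\log\frac1\kappa+\frac{\kappa\log N}{12}\ge\log\frac{\log N}{12}.$$

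In both cases $2\pi/P_N(y)\ge\log N+\log\log N-C$. ∎

## 7 Conclusion and Future works

For every symmetric random walk, the sum $\Gamma_N$ governs the performance of the best hunter. For a fixed strongly aperiodic symmetric walk, the runner is optimal up to a bounded error in the reciprocal of the capture probability. If (A1)–(A3) hold, and either $\beta=1$ or $\phi\ge0$, then $P_N(y^+)/M_N\to1$. This is an asymptotic answer to the question about the best hunter in [6]. Without aperiodicity the answer can be negative, and parity gives the rabbit an additional $\log\log N$ term.

We have not shown that the runner is exactly optimal for finite $N$ when $\phi\ge0$, and we have no general closed formula for $\gamma$ when $\phi$ changes sign. Our results make no claim about asymmetric walks, or about rabbits that are not random walks.

## Appendix

**(A) Proof of Proposition 1.** Take $N=\infty$ and $\lambda<1$, and put $T'=T+2\lambda/(1-\lambda)$. By (4), $K(\lambda\phi,\theta)+T-1\le T'$. Since $\phi\ge0$, the bound (6) applies at every frequency, and (5) gives

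$$2A\ge\frac{A^2}{T'}\big\langle1+K(\lambda\phi,\theta)\big\rangle=\frac{2A^2}{T'}\sum_{k\ge0}\lambda^kP\{S_k=k\}.$$

Letting $T\to\infty$ and then $\lambda\uparrow1$, we obtain

$$\gamma\le\Big(\sum_{k\ge0}P\{S_k=k\}\Big)^{-1}=P\{S_t\ne t\text{ for all }t\ge1\}.$$

For the runner, $a_t=P\{S_k\ne k\text{ for }1\le k<t\}$ decreases to this probability. This proves (I).

Part (II) follows from Proposition 5, because its assumptions give $\Theta_N^+=\Theta_N^*$. ∎

**(B) The limits in Theorem 2(I) and (III).** Constants may depend on the distribution.

Let $\beta>1$. Then $E|X_1|=\frac2\pi\int_0^\infty\psi(\theta)\theta^{-2}d\theta<\infty$, and $EX_1=0$. Hence $W_N=\max_{t\le N}|S_t|$ is $o(N)$ almost surely.

The points $S_t-y_t$ with $1\le t\le N$ lie in an interval of at most $N+2W_N$ integers. Reduction modulo $N$ therefore lowers the number of distinct points by at most $\min\{N,2W_N\}$. Uniformly in $y$,

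$$0\le A_{\infty,N}(y)-A_{N,N}(y)\le E\min\{N,2W_N\}=o(N).$$

By (2), $M_N\to\gamma$.

Now let $\beta<1$. By (10), for $k\ge1$,

$$\Big|p_k(x)-\frac1N\Big|\le\frac2N\sum_{j\ge1}e^{-ck(j/N)^\beta}\le Ck^{-1/\beta}.\tag{15}$$

Choose integers $\ell=\ell(N)$ and $T=T(N)$ such that $N^\beta/\ell$, $\ell/T$ and $T/N$ all tend to $0$.

The difference $A_{\infty,T}(y)-A_{N,T}(y)$ is at most the expected number of pairs $s<t\le T$ for which $S_s-y_s$ and $S_t-y_t$ are congruent but unequal. Fix $L$ and separate the pairs with $t-s<L$ from the others. By (15),

$$0\le\frac{A_{\infty,T}(y)-A_{N,T}(y)}T\le\sum_{k<L}P\{|S_k|\ge N-L\}+\frac TN+C\sum_{k\ge L}k^{-1/\beta}.$$

Letting $N\to\infty$ and then $L\to\infty$ shows that the difference is $o(T)$, uniformly in $y$. In particular $\max_yA_{N,T}(y)=(\gamma+o(1))T$.

Divide $\{1,\dots,N\}$ into $J=\lfloor N/(\ell+T)\rfloor$ rounds and a remainder. Each round consists of $\ell$ idle times followed by $T$ active times. A meeting at any given time has probability $1/N$, so a meeting outside the active times has probability $o(1)$.

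Condition on the rabbit's history before round $j$. By (15), at the last idle time of that round it occupies each vertex with probability $(1+o(1))/N$, uniformly. The conditional probability of a meeting in the active part is therefore $(1+o(1))A^{(j)}/N$, where $A^{(j)}$ is the value of $A_{N,T}$ on that piece of $y$. Since $A^{(j)}/N\le T/N\to0$ and $\sum_jA^{(j)}\le N$, we obtain

$$1-P_N(y)=\exp\Big(-\frac1N\sum_{j=1}^JA^{(j)}\Big)+o(1),$$

uniformly in $y$.

Translating a path does not change $A_{N,T}$, so all the $A^{(j)}$ can be maximized simultaneously. As $JT/N\to1$, this proves $M_N\to1-e^{-\gamma}$.

Finally, if $\phi\ge0$, then $A_{\infty,T}(y^+)/T\to\gamma$ by (A). The estimates above are uniform in the path, so in both regimes $P_N(y^+)$ has the same limit as $M_N$. ∎
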